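# HOW FEW DOSE COMBINATIONS CAN DETECT GLOBAL SYNERGY? MINIMAX EXPONENTS FOR FIXED DESIGNS

Claude

*Autonomous unpublished manuscript*

Key Words: Synergy; Dose-Response; Experimental Design; Minimax Testing; Cantor Sets.

## ABSTRACT

A monotone response surface for $p$ drugs is asynergistic when its contours are flat, whether or not they are parallel. We test this hypothesis against surfaces whose contours are convex with average curvature at least $\varepsilon$, and whose slope in the total dose is bounded below. The design is fixed in advance and spends $n$ observations, with Gaussian errors, on $m$ dose combinations. For each fixed $p\ge2$, no design and test can guarantee detection when $\varepsilon$ is of smaller order than
$$n^{-1/2}+(nm^{p-1})^{-1/(p+1)}+m^{-p/(p-1)}.$$
A design built from Cantor sets on $p+1$ rays attains this bound within a factor $m^{o(1)}$. For two drugs and unlimited replication, order $\varepsilon^{-1/2}$ combinations are necessary and sufficient. A design of pure doses and one mixture ratio needs at least order $\varepsilon^{-1}$.

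## 1. INTRODUCTION

Suppose that 10 mg of one analgesic relieves as much pain as 40 mg of another. If the two merely substitute for each other, then 5 mg of the first with 20 mg of the second does the same, and a better response to this mixture indicates synergy. Three dose combinations thus make an experiment, provided that the ratio 1:4 is known. Usually it is not, and it may change with the response level. We ask how many combinations are then needed.

Consider $p\ge2$ drugs and put $d=p-1$. Write a dose combination as $x=rs$, where $r$ is the total dose and $s$ lies in the simplex $S$ of mixing proportions. The simplex has vertices $e_1,\dots,e_p$ and center $\bar s$, and $|\cdot|$ is the Euclidean norm.

A *response surface* is a continuous function $f$ on $\mathbb R_+^p$, nondecreasing in each argument, such that $r\mapsto f(rs)$ is strictly increasing with a range that does not depend on $s$. For a level $y>f(0)$ in this range, define the *potency* $\pi_y(s)>0$ by
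$$f\big(s/\pi_y(s)\big)=y .$$
Berenbaum's interaction index at this dose is $\sum_l s_l\pi_y(e_l)/\pi_y(s)$. It equals one along the whole contour exactly when $\pi_y$ is linear. The region $\{f\ge y\}$ is convex exactly when $\pi_y$ is concave.

**Definition 1.** *A response surface is asynergistic if every $\pi_y$ is linear. It is $\varepsilon$-synergistic if*

- (S1) *every $\pi_y$ is concave;*
- (S2) *every $\pi_y(s)+\varepsilon\pi_y(\bar s)|s|^2$ is superharmonic in the relative interior of $S$;*
- (S3) *$f(rs)-f(r's)\ge r-r'$ for all $s\in S$ and $0\le r'\le r\le1$.*

For smooth potencies, (S2) reads $\Delta\pi_y\le-2d\varepsilon\pi_y(\bar s)$. This is what we mean by average curvature at least $\varepsilon$. With three or more drugs, the direction in which a contour bends is unspecified and may depend on the level. Condition (S3) fixes the scale of the response relative to the noise. No smoothness or slope condition is placed on asynergistic surfaces.

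An *$(m,n)$-design* consists of at most $m$ distinct doses $x^i$ in $D=\{rs:0\le r\le1,\ s\in S\}$, with replication numbers $n_i$ whose sum is at most $n$. We observe
$$Y_{ik}=f(x^i)+Z_{ik},\qquad k=1,\dots,n_i,$$
with independent standard normal errors. Let $\varepsilon^*(m,n)$ be the infimum of those $\varepsilon$ for which some $(m,n)$-design admits a test with level at most $0.1$ at every asynergistic surface and power at least $0.9$ at every $\varepsilon$-synergistic surface. We show that, up to a factor $m^{o(1)}$, $\varepsilon^*(m,n)$ equals
$$R(m,n)=n^{-1/2}+(nm^{p-1})^{-1/(p+1)}+m^{-p/(p-1)} .\tag{1}$$
Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

Section 2 describes earlier work. Section 3 gives the lower bounds, and Section 4 gives the designs. The proofs are in the appendix.

## 2. REVIEW OF EXISTING METHODS

### 2.1. MODEL-FREE TEST

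Laska, Meisner & Siegel (1994) compare one mixture with the pure doses at the two ends of a line through it. Feng & Kelly (2004) extend this to more drugs. The slope of the line is a guess at the relative potency. A poor guess does not affect the level, but weak synergy is seen only if the guess is accurate. For two drugs, trying a grid of guesses with spacing $\varepsilon$ takes order $1/\varepsilon$ doses. Theorem 3 shows that no arrangement of pure doses and one mixture ratio can do with fewer.

### 2.2. DESIGNS BASED ON DOSE-RESPONSE MODELS

Tan et al. (2003) scatter the doses uniformly to detect departures from an additive model built on the single-drug curves. Hather, Chen & Liu (2012) compare designs when those curves are known. Schürmeyer et al. (2025) derive optimal designs for estimating the contours of parametric surfaces. We assume neither marginal curves nor a parametric form.

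### 2.3. ASYNERGISTIC REGRESSION

Our null hypothesis, and the reading of global synergy as convexity of the contours, are those of Donohue, Abramson & Gamst (2008). They call an ordering of the doses *asynergistically consistent* if some asynergistic surface produces it. Their Asynergymax algorithm searches these orderings, and they test for synergy through its residuals. They study power by simulation on square and triangular designs and observe that the design matters. We know of no earlier determination of how many dose combinations this testing problem requires.

## 3. HIDING SYNERGY BETWEEN THE DOSES: LOWER BOUNDS

The first result limits every fitting algorithm, test and fixed design.

**Theorem 2.** *For every $(m,n)$-design and every $0<\varepsilon\le cR(m,n)$, there are a linear response surface $f_0$ and an $\varepsilon$-synergistic surface $f_1$ with*
$$\sum_i n_i\big(f_1(x^i)-f_0(x^i)\big)^2\le1 .\tag{2}$$
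*Consequently $\varepsilon^*(m,n)\ge cR(m,n)$. If $\varepsilon\le cm^{-p/(p-1)}$, the two surfaces can be chosen to agree at every dose of the design.*

The proof starts from parallel contours with a random orientation. The contour through a given dose can be bent without disturbing the data, unless it nearly passes through $p-1$ other doses as well. This has probability of order at most $(m\varepsilon)^{p-1}$. An envelope construction then joins the separate bends into one surface.

The layout of the model-free test obeys a stronger bound. Here the proof uses nonparallel contours.

**Theorem 3.** *Suppose that $m$ doses lie on the $p$ coordinate axes and one further ray from the origin. Then some asynergistic surface and some $(c/m)$-synergistic surface agree at all of them.*

## 4. THE CANTOR DESIGN AND A TEST OF GLOBAL SYNERGY

Our design also uses $p+1$ rays, but all of them are mixtures. Fix integers $B\ge2$, $J\ge0$ and $Q,N\ge1$, and put
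$$h=B^{-pJ},\qquad \lambda=B^{-p}/(5d).$$
The construction has four steps.

1. *Mixtures.* Let $\nu_l=1+B^{-l}$ for $1\le l\le d$, let $\nu_p=1$, and let $\nu_0=\nu_1+\dots+\nu_p$. Use the rays through
$$s^{(l)}=(1-\lambda)\bar s+\lambda e_l\quad(1\le l\le p),\qquad s^{(0)}=\sum_{l=1}^p\frac{\nu_l}{\nu_0}s^{(l)} .$$
2. *Scales.* On ray $l$, let *position* $\zeta$ stand for the dose $s^{(l)}/(20-\zeta/\nu_l)$.
3. *Centers.* On rays $1,\dots,p$, the centers are the points of
$$K=\Big\{\sum_{j=1}^J k_jB^{1-pj}:\ k_j\in\mathbb Z,\ |k_j|\le4B^d\Big\}.$$
On ray $0$, they are the points of the $p$-fold sum $K+\dots+K$.
4. *Windows.* Around each center $\kappa$, place $20Q$ doses at the positions $\kappa+h\omega$, where $\omega\in Q^{-1}\mathbb Z\cap(-10,10]$. On ray $0$, use $\kappa+ph\omega$ instead. Observe each dose $N$ times for each window that contains it.

Since $K\subset[-6,6]$, all total doses lie in $[1/36,1/4]$. There are at most $(p+1)H$ windows, where $H=(9pB^d)^J$.

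For an array of values indexed by the windows and their doses, let $\|\cdot\|$ be $Q^{-1}$ times the largest absolute sum over a run of consecutive doses in one window. Let $\bar Y$ be the array of sample means, and put $\beta=1/2000$. The test declares synergy unless
$$\|\bar Y-f\|<\frac{\beta h}{2Q}\quad\text{for some asynergistic } f. \tag{3}$$

**Theorem 4.** *For all $m,n\ge1$, with $M=\min\{m,\,1+n/m^2\}$,*
$$\varepsilon^*(m,n)\le R(m,n)\exp\big(C\sqrt{\log 2M}\big).$$

Under asynergy, the position of a contour on ray $0$ is the sum of its positions on the other rays. Synergy makes it smaller. To compare the two, we need one contour that passes through windows on all the rays at once. Contours cannot cross and the rays are close together, so the vector of positions on rays $1,\dots,p$ moves in a nearly fixed direction as the level rises. We show that its path must come within $2h$ of $K^p$. For large $B$, the set $K$ has only about $h^{-(p-1)/p}$ points, and its sum set is not much larger.

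Cantor sets that meet all curves in a narrow cone of directions are known in dynamics as blenders (Bonatti & Díaz, 1996), and we borrow that idea. A similar loss of $\exp(C\sqrt{\log m})$ from iterating over scales occurs in the line arrangements of Balogh et al. (2004).

Table 1 lists the resulting regimes. In particular, the rate $n^{-1/2}$ is attainable exactly when $m$ is at least of order $\sqrt n$.

There is also a consequence for ranks. Asynergy survives continuous increasing transformations of the response. The ordering produced by a surface, ties included, is therefore asynergistically consistent exactly when some asynergistic surface agrees with it on the design. Let $n\to\infty$ in Theorems 2 and 4. We find that the smallest design on which every $\varepsilon$-synergistic surface produces an inconsistent ordering has
$$\varepsilon^{-(p-1)/p+o(1)}\qquad(\varepsilon\to0)$$
doses. For two drugs, a simpler design removes the $o(1)$.

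**Theorem 5.** *Let $p=2$ and $k\ge2$. There is a set of at most $14k$ doses on three rays on which no $(8/k^2)$-synergistic surface produces an asynergistically consistent ordering. Moreover, $cm^{-2}\le\varepsilon^*(m,n)\le Cm^{-2}$ whenever $n\ge Cm^7\log 2m$.*

Some limits of these results should be noted. The lower bounds concern the worst surface for the design actually used. They apply to each realization of a random design, but not to power averaged over random designs or to sequential experiments. The dependence of the exponents on $p$ comes from not knowing the direction of bending. If the contours bend uniformly in every direction, one can simply test two of the drugs.

The designs require exact dosing, and we make no claim of practical constants or of fast computation for (3). We do not know whether the factor $\exp(C\sqrt{\log 2M})$ can be replaced by a constant in general.

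## 5. APPENDIX

### 5.1. TWO ELEMENTARY FACTS

**Lemma 6.** *Let $f$ satisfy* (S1) *and* (S2). *Suppose that the simplex with vertices $s^1,\dots,s^p\in S$ contains the $d$-dimensional ball of radius $\rho$ about $s^0=\sum_l c_ls^l$, where $\sum_lc_l=1$. Then*
$$\pi_y(s^0)-\sum_l c_l\pi_y(s^l)\ge\varepsilon\rho^2\pi_y(\bar s).$$

*Proof.* Let $\rho'<\rho$. By (S2), $\pi_y(s^0)$ exceeds the average of $\pi_y$ over the sphere of radius $\rho'$ about $s^0$ by at least $\varepsilon\rho'^2\pi_y(\bar s)$. By (S1), $\pi_y$ dominates its affine interpolant on the simplex. The spherical average of that interpolant is $\sum_l c_l\pi_y(s^l)$. Let $\rho'\to\rho$. □

Taking the simplex to be $S$, with $s^0=\bar s$ and $\rho=1/p$, shows that no surface is $p^2$-synergistic. Hence $\varepsilon^*(m,n)\le p^2$ always.

**Lemma 7.** *Let $P_\tau(s)$ be continuous on $\mathbb R\times S$ and concave in $s$, with $0<c_1\le e^\tau P_\tau(s)\le c_2$. Suppose that $\log P_\tau(s)$ is strictly decreasing and $L$-Lipschitz in $\tau$. For $r>0$, let $\tau(rs)$ solve $rP_\tau(s)=1$. Then $f=(L/c_1)e^{\tau}$, with $f(0)=0$, is a response surface. Its potencies are the functions $P_\tau$, and it satisfies* (S1) *and* (S3).

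*Proof.* The solution is unique and continuous, and it increases from $-\infty$ to $\infty$ along each ray. The bound $e^{\tau(rs)}\le c_2r$ gives continuity at the origin. The function $rs\mapsto rP_\tau(s)$ is concave, homogeneous and nonnegative. It is therefore superadditive, and so nondecreasing in each argument. It follows that $f$ is nondecreasing in each argument.

Along a ray, $r=1/P_\tau(s)$ is locally Lipschitz in $\tau$, with $dr/d\tau\le Lr\le(L/c_1)e^\tau$ almost everywhere. Integration gives (S3). □

### 5.2. PROOF OF THEOREM 2

Write the nonzero doses as $x^i=r_is^i$, and let $T=\{v\in\mathbb R^p:\sum_lv_l=0\}$. Fix $0<\eta\le1/8$. For $a\in[1,2]^p$, put $f_0(x)=2a\cdot x$ and $\tau_i=\log(a\cdot x^i)$. Call $x^i$ *free* if some unit vector $v^i\in T$ satisfies
$$4\eta\,\big(v^i\cdot(s^j-s^i)\big)^2\le|\tau_j-\tau_i|\quad\text{for all } j. \tag{4}$$

**Lemma 8.** *There is an $\eta/(3d)$-synergistic surface $f_1$ that equals $f_0$ at the origin and at every free dose, and satisfies $|f_1-f_0|\le4\eta$ on $D$.*

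*Proof.* We take a lower envelope, as in the extension formula of McShane (1934):
$$P_\tau(s)=e^{-\tau}\min\Big\{a\cdot s+\eta(1-|s|^2),\ \min_{i\text{ free}}e^{|\tau-\tau_i|/2}\big[a\cdot s-\eta\,(v^i\cdot(s-s^i))^2\big]\Big\}.$$
Since $|s-s^i|^2\le2$, we have $|e^\tau P_\tau(s)-a\cdot s|\le2\eta$. In particular, $3/4\le e^\tau P_\tau\le3$. The slopes of $\log P_\tau(s)$ in $\tau$ lie in $[-3/2,-1/2]$. Lemma 7 therefore gives a surface $f_1=2e^\tau$. At $\tau=\tau(rs)$ we have $f_1(rs)=2re^\tau P_\tau(s)$, so $|f_1-f_0|\le4\eta r$.

Each function in the minimum has Laplacian at most $-2\eta$ on $S$, while $|s|^2$ has Laplacian $2d$. A finite minimum of superharmonic functions is superharmonic. Since $P_\tau(\bar s)\le3e^{-\tau}$, (S2) holds with $\varepsilon=\eta/(3d)$.

Now let $x^j$ be free, and evaluate the minimum at $(\tau_j,s^j)$. The $j$th term equals $a\cdot s^j$, and the first term is at least as large. For another free $i$, put $q=\eta(v^i\cdot(s^j-s^i))^2\le1/4$. By (4) and $a\cdot s^j\ge1$, the $i$th term is at least
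$$e^{2q}(1-q)\,a\cdot s^j\ge a\cdot s^j.$$
Hence $P_{\tau_j}(s^j)=1/r_j$, which says that $f_1(x^j)=f_0(x^j)$. □

**Lemma 9.** *If $a$ is uniform on $[1,2]^p$, each nonzero dose fails to be free with probability at most $C(m\eta)^d$.*

*Proof.* Fix $i$. If the vectors $s^j-s^i$ do not span $T$, take $v^i$ orthogonal to all of them. We may therefore assume that they span $T$.

Let $\Pi$ be the orthogonal projection onto $T$, and put $u=\Pi a/(a\cdot s^i)$. The pair $(a\cdot s^i,\Pi a)$ has density at most $\sqrt p$, and $a\cdot s^i\in[1,2]$. So $u$ has density at most $2^d\sqrt p$ on $T$. For $j\ne i$, define
$$\xi_j=u\cdot(s^j-s^i)+1-\frac{r_i}{r_j}=\frac{a\cdot s^j}{a\cdot s^i}\big(1-e^{\tau_i-\tau_j}\big).$$
These numbers are almost surely nonzero, and $|\xi_j|\le4|\tau_j-\tau_i|$ whenever $|\tau_j-\tau_i|\le1$.

Consider a set $I$ of $d$ indices for which $\{s^j-s^i:j\in I\}$ is a basis of $T$. There is a nonrandom $u_I\in T$ such that
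$$\xi_j=(u-u_I)\cdot(s^j-s^i),\qquad j\in I.$$
There are at most $m^d$ such sets. Outside an event of probability at most $C(m\eta)^d$, all of them satisfy $|u-u_I|\ge24d\eta$.

In that case, put $\alpha_j=(s^j-s^i)/\xi_j$ and choose $I$ to maximize $|\det(\alpha_j:j\in I)|$. By Cramer's rule, every $\alpha_j$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Each chosen vector has inner product one with $u-u_I$. Hence the unit vector $v^i$ in the direction of $u-u_I$ satisfies
$$|v^i\cdot(s^j-s^i)|\le\frac{|\xi_j|}{24\eta}\qquad\text{for all } j\ne i.$$
If $|\tau_j-\tau_i|\le1$, the left side of (4) is thus at most $(16\sqrt2/24)|\tau_j-\tau_i|$. Otherwise it is at most $8\eta\le1$. In both cases (4) holds. □

*Proof of Theorem 2.* Put $\eta=3d\varepsilon$. This is at most $1/8$ for small $c$, because $R\le3$. By Lemma 8, the left side of (2) is at most $16\eta^2$ times the number of observations at nonzero doses that are not free. This gives three bounds.

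- For every $a$, the left side of (2) is at most $16n\eta^2$.
- By Lemma 9 and averaging, for some $a$ it is at most $Cnm^d\eta^{p+1}$.
- If $Cm^p\eta^d<1$, then for some $a$ every nonzero dose is free, and it is zero.

The third bound proves the last assertion of the theorem. In general, $\varepsilon$ is at most $3c$ times one of the three terms of (1), and the corresponding bound gives (2).

Under (2), the Kullback–Leibler divergence between the two laws of the data is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. A test with level $0.1$ at $f_0$ therefore has power at most $0.6$ at $f_1$. □

### 5.3. PROOF OF THEOREM 3

Let $s^*$ be the mixture. Number the drugs so that $s_1^*\ge s_2^*\ge\cdots$; we may assume that $s_2^*>0$. For $l=1,2$, put $w_l=(1-|s^*|^2)/s_l^*$. Then $w_l\le2d$, because $1-|s^*|^2\le2(1-s_1^*)\le2ds_2^*$.

For $l\in\{1,2\}$ and each integer $k\equiv l\pmod 2$, choose an open interval $\Gamma_k\subset[k,k+1]$ of length $1/(m+1)$ that contains the logarithm of no design dose on axis $l$. Let $\phi_l$ be the continuous increasing function that maps $(k-\frac34,k+\frac34)$ affinely onto $\Gamma_k$ for each such $k$, and is affine in between. For $l\ge3$, let $\phi_l(\tau)=\tau$. All slopes lie in $[1/(3m),6]$, and $|\phi_l(\tau)-\tau|\le2$.

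For $l=1,2$ and the same integers $k$, let $\chi_l$ equal one on $[k-\frac14,k+\frac14]$, fall linearly to zero at $k\pm\frac34$, and vanish elsewhere. Then $\chi_1+\chi_2=1$. Define
$$P^0_\tau(s)=\sum_ls_le^{-\phi_l(\tau)},$$
$$P^1_\tau(s)=P^0_\tau(s)+\eta e^{-\tau}\big(1-|s|^2-\chi_1(\tau)w_1s_1-\chi_2(\tau)w_2s_2\big).$$

We have $e^{-2}\le e^\tau P^0_\tau\le e^2$ and, almost everywhere, $e^{-2}/(3m)\le-e^\tau\partial_\tau P^0_\tau\le6e^2$. The added term and its $\tau$-derivative are at most $C\eta e^{-\tau}$ in absolute value. For $\eta=c/m$, Lemma 7 thus applies to both families with common constants. The first surface is asynergistic. The second is $\eta/15$-synergistic, since $\Delta P^1_\tau=-2d\eta e^{-\tau}$ and $P^1_\tau\le15e^{-\tau}$.

The added term vanishes at $s^*$ and at $e_3,\dots,e_p$. A design dose $re_l$ with $l\le2$ and $r>0$ lies on the contour $\tau=\phi_l^{-1}(\log r)$ of the first surface. There $\chi_l(\tau)=0$, so the added term vanishes again. The two surfaces therefore agree on the design. □

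### 5.4. PROOF OF THEOREM 4

The contour at level $y$ meets ray $l$ at position $g_l=\nu_l(20-\pi_y(s^{(l)}))$. For every response surface,
$$\sum_{l=1}^pg_l-g_0=\nu_0\Big(\pi_y(s^{(0)})-\sum_{l=1}^p\frac{\nu_l}{\nu_0}\pi_y(s^{(l)})\Big).\tag{5}$$

For an asynergistic surface, (5) is zero. Index its contours by $t=20-\pi_y(\bar s)\in(-\infty,20)$, and put $b_l(t)=20-\pi_y(e_l)$. The $b_l$ are increasing and have average $t$, so $b_l(t)-t$ is $d$-Lipschitz. Positivity of the potencies gives $|b_l(0)|\le20d$. For $1\le l\le p$ we have
$$g_l(t)=\nu_lt+\nu_l\lambda\,(b_l(t)-t),\qquad 1\le\nu_l\le3/2.$$
Consequently
$$|g_l(0)|\le2,\qquad g_l(t)-\nu_lt\ \text{ is }(0.3\,B^{-p})\text{-Lipschitz}.\tag{6}$$
Write $g=(g_1,\dots,g_p)$ and $\nu=(\nu_1,\dots,\nu_p)$.

**Lemma 10.** *For every asynergistic surface, there are $t^*\in[0,2]$ and $\kappa\in K^p$ with $|g(t^*)-\kappa|_\infty\le2h$.*

*Proof.* We first show that for each $z\in\mathbb R^p$ there are $\sigma\in[0,B^d)$ and $k\in\mathbb Z^p$ with
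$$|z+\sigma\nu-k|_\infty\le1/B.\tag{7}$$
Choose $\sigma_0\in[0,1)$ so that $z_p+\sigma_0$ is an integer. Take $\sigma=\sigma_0+\sum_{l=1}^dq_lB^{l-1}$, with digits $q_l\in\{0,\dots,B-1\}$. The last coordinate of $z+\sigma\nu$ is then an integer. For $l\le d$, coordinate $l$ equals, modulo one, $q_l/B$ plus a number that does not depend on $q_l,\dots,q_d$. Choosing $q_1,\dots,q_d$ in turn gives (7).

Let $h_j=B^{-pj}$. We construct $t_j$ and $\kappa^j$ with $|g(t_j)-\kappa^j|_\infty\le2h_j$. By (6), we can start from $t_0=0$ and $\kappa^0=0$.

Given stage $j$, put $w=B^{-d}h_j=Bh_{j+1}$. Apply (7) to $z=(g(t_j)-\kappa^j)/w$, and set
$$t_{j+1}=t_j+\sigma w,\qquad\kappa^{j+1}=\kappa^j+wk.$$
Then $0\le t_{j+1}-t_j\le h_j$, and (6) and (7) give
$$|g(t_{j+1})-\kappa^{j+1}|_\infty\le w/B+0.3\,B^{-p}h_j\le2h_{j+1}.$$
Also $|k|_\infty\le2B^d+\frac32B^d+\frac12\le4B^d$. Hence $\kappa^J\in K^p$, and $t_J\le\sum_jh_j\le2$. □

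**Lemma 11.** *Let $f_0$ be asynergistic, and let $f_1$ be $\varepsilon$-synergistic with $\varepsilon\ge200p^5B^{2p}h/Q$. Then $\|f_0-f_1\|>\beta h/Q$.*

*Proof.* Suppose that $\|f_0-f_1\|\le\beta h/Q$. Apply Lemma 10 to $f_0$, and put $\kappa_0=\kappa_1+\dots+\kappa_p$. On the window with center $\kappa_l$ on ray $l$, let $U_l(\omega)$ and $V_l(\omega)$ be the values of $f_0$ and $f_1$, as functions of $\omega\in[-10,10]$. Both are continuous and strictly increasing. The total dose has derivative at least $(2h/3)/36^2\ge\beta h$ in $\omega$. By (S3), $V_l$ has slope at least $\beta h$.

*Step 1: a common range of levels.* Let $|\omega|\le8$. Averaging over the $Q$ grid points in $(\omega,\omega+1]$ gives
$$U_l(\omega)\le V_l(\omega+1)+\beta h/Q\le V_l(\omega+2).$$
Averaging over $(\omega-1,\omega]$ gives $U_l(\omega)\ge V_l(\omega-2)$ in the same way.

Let $y_\pm$ be the levels of $f_0$ at $t=t^*\pm3h$, and let $y\in[y_-,y_+]$. By Lemma 10, (6) and the vanishing of (5), $U_l^{-1}(y)\in[-7,7]$ for all $0\le l\le p$. Hence $V_l^{-1}(y)$ exists and lies in $[-9,9]$.

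By (6), the points $\omega_\pm=U_p^{-1}(y_\pm)$ satisfy $\omega_+-\omega_-\ge5$. Therefore
$$y_+-y_-\ge V_p(\omega_+-2)-V_p(\omega_-+2)\ge\beta h.\tag{8}$$

*Step 2: the inverses are close on average.* We use the identity behind the switch relation of isotonic regression (Groeneboom & Jongbloed, 2014). For increasing $U$, put
$$\Phi_U(y)=Q^{-1}\sum_\omega\big(U(\omega)-y\big)_+,$$
where the sum is over the grid. This is the maximum of $Q^{-1}\sum(U(\omega)-y)$ over terminal runs of the grid, including the empty run. Thus $|\Phi_{U_l}-\Phi_{V_l}|\le\beta h/Q$.

For $U=U_l$ or $U=V_l$, we also have
$$\Phi_U(y_-)-\Phi_U(y_+)=\int_{y_-}^{y_+}Q^{-1}\#\{\omega:U(\omega)>y\}\,dy,$$
and the integrand is within $1/Q$ of $10-U^{-1}(y)$. By (8), the averages of $U_l^{-1}$ and $V_l^{-1}$ over $[y_-,y_+]$ differ by at most $4/Q$.

*Step 3: curvature separates them.* Let $\pi_y$ now denote the potency of $f_1$, with $y\in[y_-,y_+]$. By Step 1, $\pi_y(s^{(0)})\ge4$. We can write $\bar s=s^{(0)}/p+(1-1/p)s'$ with $s'\in S$, so concavity gives $\pi_y(\bar s)\ge4/p$.

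The simplex with vertices $s^{(1)},\dots,s^{(p)}$ contains the ball of radius $\lambda/(2p)$ about $s^{(0)}$, because $\nu_l/\nu_0\ge1/(2p)$. Lemma 6, together with (5) and $\nu_0\ge p$, now gives
$$\frac1p\sum_{l=1}^pV_l^{-1}(y)-V_0^{-1}(y)\ge\frac{\varepsilon\lambda^2}{p^3h}.$$
The same expression with $U$ in place of $V$ is zero. Averaging over $[y_-,y_+]$ and using Step 2, we obtain $\varepsilon\lambda^2/(p^3h)\le8/Q$. This says that $\varepsilon\le200p^3d^2B^{2p}h/Q$, a contradiction. □

*Proof of Theorem 4.* For $\varepsilon$ as in Lemma 11, the test (3) is correct under both hypotheses whenever the averaged errors have norm less than $\beta h/(2Q)$. A sum over a run is a difference of two partial sums. By Lévy's maximal inequality and a union bound over the windows, this event fails with probability at most
$$4(p+1)H\exp\big(-\beta^2h^2N/(640Q)\big).$$
So $N=\lceil CQh^{-2}\log2H\rceil$ suffices. Counting doses and observations, we find a constant $C_0=C_0(p)$ such that
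$$\varepsilon^*(m,n)\le\frac{C_0B^{2p}h}{Q}\tag{9}$$
for every integer $Q$ with
$$1\le Q\le q(J):=\min\Big\{\frac m{C_0H},\ h\sqrt{\frac n{C_0H\log2H}}\Big\}.$$

It remains to choose the parameters. If $q(0)<1$, then $m$ or $n$ is bounded by a constant. In that case $R\ge c$, and the bound $\varepsilon^*\le p^2$ suffices. Otherwise, put
$$B=\big\lceil\exp\sqrt{\log2M}\,\big\rceil,\qquad b_*=\min\big\{m^{1/d},\,(n/m^2)^{1/(p+1)}\big\}.$$
Let $J\ge0$ be the largest integer with $q(J)\ge1$ and $B^J\le\max(1,b_*)$. Put $Q=\lfloor q(J)\rfloor$ and $b=B^J$.

Write $\lessapprox$ for inequality up to a factor $\exp(C\sqrt{\log2M})$. Since $b^d\le M$, we have $J\le\sqrt{\log2M}$. Hence $B$, $(9p)^{J+1}$ and $\log2H$ are all $\lessapprox1$. As $h=b^{-p}$ and $H\lessapprox b^d$, (9) becomes
$$\varepsilon^*(m,n)\lessapprox\frac1{mb}+\sqrt{\frac{b^d}n}.$$
The second term is at most $R$, because $b^d\le1+(n/m^2)^{d/(p+1)}$.

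For the first term, the maximality of $J$ gives $b_*<Bb$, or $m\lessapprox b^d$, or $n\lessapprox b^{3p-1}$. By definition,
$$b_*^d\le m,\qquad b_*^{3p-1}=b_*^{2d}\,b_*^{p+1}\le n.$$
Each of the three cases therefore implies $b_*\lessapprox b$. Thus $1/(mb)\lessapprox1/(mb_*)\le R$. □

### 5.5. PROOF OF THEOREM 5

Let $(\sigma,z)$ denote the dose with proportions $(\frac{1+\sigma}2,\frac{1-\sigma}2)$ and total $1/z$. Its response is at least $y$ exactly when $z\le\pi_y(\sigma)$. Put $\vartheta=1/(k+1)$, and take the doses
$$E_i=\Big(0,\frac i{k^2}\Big),\qquad F_j=\Big(\frac12,\frac jk\Big),\qquad G_{i+j}=\Big(\frac\vartheta2,\ z_{i+j}\Big)$$
for $3k^2<i\le3k^2+2k$ and $k<j\le6k$, where
$$z_{i+j}=\frac{i+j+2/k}{k(k+1)}=(1-\vartheta)\frac i{k^2}+\vartheta\Big(\frac jk+\frac2{k^2}\Big).$$
The third family depends only on $i+j$. So there are at most $2k+5k+7k$ doses, and all lie in $D$.

Let $f_0$ be asynergistic, and index its contours by $t=\pi_y(0)$. The potencies $\pi_y(\pm1)$ are positive, increase with $t$, and have sum $2t$. Hence $\psi(t)=\pi_y(1/2)$ lies in $(t/2,3t/2)$ and has slopes in $[1/2,3/2]$.

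As $t$ runs from $3$ to $3+2/k$ in steps of $k^{-2}$, the integer $\lfloor k\psi(t)\rfloor$ must increase at some step. If it reaches the new value $j$ at $t=i/k^2$, then
$$\frac32<\frac jk<6,\qquad\frac jk\le\psi(t)<\frac jk+\frac2{k^2}.$$
By linearity of the potency,
$$f_0(F_j)\ge f_0(E_i)>f_0(G_{i+j}).\tag{10}$$

Now let $f_1$ be $\varepsilon$-synergistic, and let $\pi_y$ be its potency at $y=f_1(E_i)$. By (S2), $\pi_y(\sigma)+\frac12\varepsilon t\sigma^2$ is concave. Since $t\ge3$ and $1-\vartheta\ge2/3$,
$$\pi_y(\vartheta/2)\ge(1-\vartheta)t+\vartheta\,\pi_y(1/2)+\varepsilon\vartheta/4.\tag{11}$$
Suppose that $\varepsilon\ge8/k^2$ and $f_1(F_j)\ge y$. Then (11) gives $\pi_y(\vartheta/2)\ge z_{i+j}$, so $f_1(G_{i+j})\ge y$. Thus $f_1$ cannot show the pattern (10). This proves the first assertion.

For the second, let $\mu=\vartheta/(200k^2)$, and suppose that $|f_1-f_0|\le\mu$ on the design. By (10), $f_1(F_j)\ge y-2\mu$ and $f_1(G_{i+j})\le y+2\mu$. By (S3), $f_1$ decreases in $z$ at rate at least $1/49$ on $[1,7]$. Hence
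$$\pi_y(1/2)\ge j/k-98\mu,\qquad\pi_y(\vartheta/2)\le z_{i+j}+98\mu.$$
Substituting in (11) gives $\varepsilon\le12/k^2$.

For $\varepsilon=13/k^2$, the two hypotheses are therefore more than $\mu$ apart in the maximum norm on the design. With $Ck^6\log k$ replicates per dose, all sample means are within $\mu/2$ of their expectations with probability at least $0.9$. On this event, it is correct to accept asynergy exactly when some asynergistic surface lies within $\mu/2$ of all the sample means.

Taking $k=\lfloor m/14\rfloor$ proves the upper bound for $m\ge28$, and $\varepsilon^*\le4$ covers smaller $m$. The lower bound is Theorem 2. □

## 6. TABLE

Table 1: Smallest curvature detectable in the worst case by a fixed design, for fixed $p$

| Range | Order of $\varepsilon^*(m,n)$ | Determined up to |
|---|---|---|
| $m\ge n^{1/2}$ | $n^{-1/2}$ | a constant |
| $n^{(p-1)/(3p-1)}\le m\le n^{1/2}$ | $(nm^{p-1})^{-1/(p+1)}$ | $\exp(C\sqrt{\log2m})$ |
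| $m\le n^{(p-1)/(3p-1)}$ | $m^{-p/(p-1)}$ | $\exp(C\sqrt{\log2m})$ |
| $p=2$ and $n\ge Cm^7\log2m$ | $m^{-2}$ | a constant |
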